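\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Moving Turnpikes in Linear--Convex Optimal Control\\ and a Sharp Growth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider a finite-dimensional linear system, not assumed controllable or stabilizable, with a $C^2$ strongly convex stage cost, unconstrained controls and a free terminal state. Sun and Yuan proved an exponential turnpike theorem when the uncontrollable part of the state converges; their estimate for the control requires an extra condition on the cost. We remove this condition and study the remaining initial states. If the uncontrollable part is bounded, strong convexity alone gives an exponential turnpike for state and control around a quasi-periodic pair. Suppose instead that it grows like $t^d$, and that the Hessian of the cost satisfies a $(p,q)$-growth condition with $2\le q\le p$ and $d(p-q)<2$. We then prove a turnpike estimate around a moving pair, with a stretched exponential rate of order $1-d(p-q)/2$ and a polynomial prefactor in the terminal layer. For every system with a nonzero control matrix, the threshold and the order are optimal over this class of costs, and under exponential growth the estimate fails for some cost in the class.

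\medskip
\noindent{\bf Key words.}
Linear--convex control, moving turnpike, uncontrollable modes, stretched exponential decay, $(p,q)$-growth.

\medskip
\noindent{\bf MSC codes.} 49K15, 49N05, 34H05, 93C05.

\section{Introduction}

A turnpike theorem says that the solutions of a long-horizon optimal control problem follow one distinguished path, apart from a layer at each end of the time interval. The name comes from mathematical economics \cite{DSS}. In control theory the path is usually an optimal equilibrium, and the layers decay exponentially under suitable controllability and coercivity hypotheses. See Porretta--Zuazua \cite{PZ}, Tr\'elat--Zuazua \cite{TZ}, Lou--Wang \cite{LW}, and the survey \cite{TZsurvey}.

Uncontrollable modes change this picture \cite{GL}. For linear dynamics and strongly convex costs, Sun and Yuan \cite{SY} determined the initial states that have a steady turnpike. Their conditions amount to convergence of the uncontrollable part of the state. Under these conditions they proved an exponential estimate for the state \cite[Theorem 5.6]{SY}. With a further hypothesis on the mixed derivatives of the cost, they proved one for the control \cite[Theorem 5.7]{SY}. But uncontrollable modes often model references and disturbances, such as oscillations or ramps, which do not converge. Any turnpike must then move, and it may go to infinity.

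Moving turnpikes are known in several settings. Periodic exponential turnpikes for linear--quadratic problems are obtained in \cite{TZZ,TZeZ}. The works \cite{Trelat,FFOSW} allow unbounded motion in coordinates that do not enter the cost, or along symmetries. In discrete time, Lin et al.\ \cite{Lin} prove exponential decay of perturbations for time-varying controllable systems whose costs have Hessians bounded above and below. Two-sided Hessian bounds are also assumed in the recent convex turnpike theorem \cite{Yang}. In our problem the unbounded coordinates do enter the cost, and the Hessian can become arbitrarily ill-conditioned along the turnpike. This slows the decay and can destroy the turnpike. The mechanism differs from the infinite-dimensional one behind the polynomial rates in \cite{ZT}.

We work with the problem of \cite{SY}. Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $b\in\R^n$, and
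\begin{equation}\label{state}
\dot X(t)=AX(t)+Bu(t)+b,\qquad X(0)=x.
\end{equation}

\noindent{\bf Problem (LC)$_T$.} Minimize $\int_0^T f(X(t),u(t))\,dt$ over $u\in L^2(0,T;\R^m)$, subject to \eqref{state}.

\medskip
Write $\bar Z_T^x=(\bar X_T^x,\bar u_T^x)$ for the optimal pair and $V_T(x)$ for the minimum. Put $z=(x,u)$ and $F=f-\min f+1$. We use two assumptions, of which the second implies the first.

\medskip
\noindent{\bf(H1)} $f\in C^2(\R^{n+m})$ and $\nabla^2f\ge\delta I$ for some $\delta>0$.

\medskip
\noindent{\bf(H2)} $f\in C^2(\R^{n+m})$, and for some $2\le q\le p<\infty$ and $\delta,L>0$,
$$
\delta(1+|z|)^{q-2}I\le\nabla^2f(z)\le LF(z)^{1-2/p}I,\qquad z\in\R^{n+m}.
$$

Assumption (H1) is (A2) of \cite{SY}. Assumption (H2) is a $(p,q)$-growth condition in the spirit of \cite{Marcellini}. It holds for $(1+|z|^2)^{q/2}+(1+|Cz|^2)^{p/2}$ with any matrix $C$. It holds with $q=p$ whenever $\nabla^2f$ is comparable to $(1+|z|)^{p-2}I$. This covers strongly convex costs with bounded Hessian, and strongly convex polynomials whose leading form has a positive definite Hessian away from the origin.

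Let $\sC=\operatorname{im}(B,AB,\dots,A^{n-1}B)$. The component $w(t)$ of $X(t)$ orthogonal to $\sC$ is independent of the control; we call it the \emph{drift}. Either $1+|w(t)|$ is comparable to $(1+t)^d$ for an integer $d=d(x)\ge0$, or it grows exponentially, in which case we set $d(x)=\infty$ (Lemma \ref{lem:drift}).

We say that the \emph{turnpike property of order $\sigma\in(0,1]$} holds at $x$ if there is a continuous curve $Z^*:[0,\infty)\to\R^{n+m}$ such that, for every $x'\in x+\sC$,
\begin{equation}\label{TP}
|\bar Z_T^{x'}(t)-Z^*(t)|\le K\Big[e^{-\lambda t^\sigma}+(1+T)^Ne^{-\lambda(T^\sigma-t^\sigma)}\Big],\qquad 0\le t\le T,
\end{equation}
with $K,\lambda>0$ and $N\ge0$ independent of $T>0$. Thus a single curve serves all initial states with the same drift. Since $T^\sigma-t^\sigma\ge\sigma T^{\sigma-1}(T-t)$, the terminal layer has width $O(T^{1-\sigma}\log T)=o(T)$.

Our results are the following.
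\begin{enumerate}[(i)]
\item In Section \ref{sec:nec} we find the obstructions. Let $B\ne0$ and fix $2\le q\le p$. If the turnpike property holds at $x$ for every cost satisfying (H2), then $d(x)<\infty$ and $d(x)(p-q)<2$. No order above $1-d(x)(p-q)/2$ is valid for all these costs (Propositions \ref{prop:slow} and \ref{prop:layer}).
\item In Section \ref{sec:pair} we construct the turnpike, under (H1) for bounded drift and under (H2) below this threshold. It is a continuous function of the nondecaying part of the drift (Theorem \ref{thm:Gamma}).
\item In Section \ref{sec:main} we prove \eqref{TP} (Theorem \ref{thm:main}). If $d(x)=0$, then (H1) alone gives $\sigma=1$, $N=0$ and a quasi-periodic $Z^*$. This contains both theorems of \cite{SY} cited above, without the extra hypothesis. If (H2) holds, $d(x)<\infty$ and $d(x)(p-q)<2$, we obtain $\sigma=1-d(x)(p-q)/2$.
\end{enumerate}
For $B\neq0$, items (i) and (iii) together classify all initial states (Theorem \ref{thm:iff}). The classification concerns the whole class (H2); an individual cost may behave better.

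\section{Preliminaries}

We write $\xi\cdot\eta$ for the Euclidean inner product, $|\cdot|$ for the Euclidean and operator norms, $\br t=1+|t|$, and $r^\pm=\max\{\pm r,0\}$. The letters $K,c$ denote positive constants that may change between occurrences and never depend on the horizon. The symbol $\asymp$ means comparability up to such constants. Blocks of size zero are allowed. Set
$$
G(z)=F(z)+|\nabla f(z)|,\qquad M(z)=\max_{|e|\le1}F(z+e).
$$

\begin{lemma}\label{lem:cost}
Under {\rm(H1)}, $F(z)\ge c(1+|z|)^2$ and
\begin{equation}\label{key}
G(z)\le\nabla f(z)\cdot(z-z')+M(z'),\qquad z,z'\in\R^{n+m}.
\end{equation}
Under {\rm(H2)}, moreover, $c(1+|z|)^q\le F(z)\le K(1+|z|)^p$ and $|\nabla f|\le KF^{1-1/p}$.
\end{lemma}

\begin{proof}
The lower bounds follow from Taylor's formula at $0$ and $F\ge1$. Convexity gives $F(z'+e)\ge F(z)+\nabla f(z)\cdot(z'-z+e)$, and maximizing over $|e|\le1$ gives \eqref{key}.

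Assume (H2) and $\nabla f(z)\ne0$. The function $\psi(s)=F(z-s\nabla f(z)/|\nabla f(z)|)$ decreases up to its minimum point $s_0>0$. Hence $\psi''\le LF(z)^{1-2/p}$ on $[0,s_0]$, and
$$
|\nabla f(z)|^2=\psi'(0)^2=2\int_0^{s_0}(-\psi')\psi''\,ds\le2LF(z)^{2-2/p}.
$$
In particular $F^{1/p}$ is Lipschitz, which gives the upper bound on $F$.
\end{proof}

Let $k=\dim\sC$, and let the columns of $P_1$ and $P_2$ be orthonormal bases of $\sC$ and $\sC^\perp$. With $Y=P_1^\top X$ and $w=P_2^\top X$, the Kalman decomposition of \eqref{state} reads
$$
\dot Y=A_{11}Y+B_1u+A_{12}w+b_1,\qquad \dot w=A_{22}w+b_2,
$$
where $(A_{11},B_1)$ is controllable. The two equations can be decoupled.

\begin{lemma}\label{lem:normal}
There is an invertible affine change of variables $(X,u)\mapsto(w,y,v)$, with $(w,y)$ depending only on $X$, that transforms \eqref{state} into
\begin{equation}\label{normal}
\dot w=A_{22}w+b_2,\qquad \dot y=A_0y+B_0v,
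\end{equation}
with $(A_0,B_0)$ controllable. We may require $A_0$ to be Hurwitz, or alternatively to be skew-symmetric.
\end{lemma}

\begin{proof}
By pole placement, choose $\Theta$ so that $\hat A=A_{11}+B_1\Theta$ is invertible and shares no eigenvalue with $A_{22}$. Solve $\Pi A_{22}-\hat A\Pi=A_{12}$ and $\hat Ay_0=\Pi b_2-b_1$. Then $y=Y-\Pi w-y_0$ and $v=u-\Theta Y$ satisfy $\dot y=\hat Ay+B_1v$. A second feedback, in $y$ only, places the eigenvalues either in the open left half-plane or at distinct points of the imaginary axis. In the latter case a real change of basis makes the matrix skew-symmetric.
\end{proof}

Such a change preserves (H1), (H2) and \eqref{TP}, up to constants. From now on we use the variables $z=(w,y,v)$ and write $\zeta=(y,v)$. The set $x+\sC$ corresponds to a fixed $w(0)$ and an arbitrary $y(0)$.

\begin{lemma}\label{lem:local}
Let $y,\varphi$ be absolutely continuous and $v,h_1,h_2$ integrable on an interval $I$, with
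$$
\dot y=A_0y+B_0v,\qquad \dot\varphi=-A_0^\top\varphi-h_1,\qquad B_0^\top\varphi=-h_2.
$$
Then
\begin{equation}\label{dual}
\frac d{dt}(\varphi\cdot y)=-h_1\cdot y-h_2\cdot v.
\end{equation}
If $I$ is compact with length in $[1,2]$, then, with $K$ depending only on $(A_0,B_0)$,
\begin{equation}\label{obs}
\max_I|y|\le K\int_I|(y,v)|\,dt,\qquad \max_I|\varphi|\le K\int_I|(h_1,h_2)|\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives \eqref{dual}. The first bound follows from $\max_I|y|\le\int_I(|y|+|\dot y|)$. Let $t_0=\min I$. On $I$, the function $\varphi(t)$ differs from $e^{-(t-t_0)A_0^\top}\varphi(t_0)$ by at most $K\int_I|h_1|$. By controllability, $\xi\mapsto\int_0^1|B_0^\top e^{-sA_0^\top}\xi|\,ds$ is a norm. Thus $|\varphi(t_0)|\le K\int_I(|h_1|+|h_2|)$, and the second bound follows.
\end{proof}

An \emph{extremal} on an interval is a pair $(Z,\varphi)$, where $Z=(w,y,v)$ is a continuous solution of \eqref{normal} and $\varphi$ is a $C^1$ solution of
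\begin{equation}\label{adj}
\dot\varphi=-A_0^\top\varphi-f_y(Z),\qquad B_0^\top\varphi+f_v(Z)=0.
\end{equation}
Under (H1), $f_v(w,y,\cdot)$ is a bijection with derivative at least $\delta I$. So the last equation determines $v$ as a $C^1$ function of $(w,y,\varphi)$, and
\begin{equation}\label{vbound}
\delta|v|\le|B_0^\top\varphi|+|\nabla f(w,y,0)|.
\end{equation}
Hence $(w,y,\varphi)$ solves an autonomous $C^1$ differential equation. In particular, a locally uniformly bounded sequence of extremals has a subsequence converging locally uniformly to an extremal.

Since (H1) has no growth bound and the controls are only in $L^2$, we derive the optimality conditions directly.

\begin{lemma}\label{lem:opt}
Assume {\rm(H1)}. For every $x$ and $T>0$ there is a unique optimal pair. After modification on a null set, it is an extremal with $\varphi(T)=0$. For fixed $x$, these extremals are bounded uniformly in $T\in(0,1]$.
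\end{lemma}

\begin{proof}
Existence and uniqueness under (H1), for all $x$ and $T$, are \cite[Theorem 5.1]{SY}. Let $Z$ be optimal, and let $Z'$ be a bounded solution of \eqref{normal} with the same initial state. For $0<\theta\le1$, the quotients $[f(Z+\theta(Z'-Z))-f(Z)]/\theta$ are bounded above by $F(Z')$ and have nonnegative integrals. They decrease to $\nabla f(Z)\cdot(Z'-Z)$ as $\theta\downarrow0$. By monotone convergence, this limit is integrable and has a nonnegative integral. Then \eqref{key} gives
\begin{equation}\label{L1}
\int_0^TG(Z)\,dt\le\int_0^TM(Z')\,dt<\infty.
\end{equation}
Thus $\nabla f(Z)\in L^1$, and we can define $\varphi$ by the first equation in \eqref{adj} with $\varphi(T)=0$.

Let $\tilde v$ be bounded, and let $\dot{\tilde y}=A_0\tilde y+B_0\tilde v$, $\tilde y(0)=0$. Replacing $Z'$ by $Z'+\tau(0,\tilde y,\tilde v)$ and letting $\tau\to\pm\infty$, we obtain
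$$
0=\int_0^T[f_y(Z)\cdot\tilde y+f_v(Z)\cdot\tilde v]\,dt=\int_0^T[B_0^\top\varphi+f_v(Z)]\cdot\tilde v\,dt.
$$
So the second equation in \eqref{adj} holds a.e., and $v$ has a continuous representative. For $T\le1$, apply \eqref{L1} with the zero control in $Z'$. This bounds $\int_0^T(|v|+|\nabla f(Z)|)$, hence $y$ and $\varphi$, and then $v$ by \eqref{vbound}.
\end{proof}

\section{Necessary conditions for a moving turnpike}\label{sec:nec}

We first describe the possible drifts. Let $\Phi_t$ be the flow of $\dot w=A_{22}w+b_2$. For an integer $D\ge0$, put
$$
\sW_D=\Big\{\omega\in\R^{n-k}:\ \sup_{t\in\R}\br t^{-D}|\Phi_t\omega|<\infty\Big\}.
$$

\begin{lemma}\label{lem:drift}
\begin{enumerate}[\rm(i)]
\item For $x\in\R^n$, the drift $w(t)=\Phi_t(P_2^\top x)$ satisfies $1+|w(t)|\asymp\br t^re^{at}$ on $[0,\infty)$, for some $a\ge0$ and some integer $r\ge0$. We set $d(x)=r$ if $a=0$, and $d(x)=\infty$ otherwise.
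\item The set $\sW_D$ is a $\Phi$-invariant affine subspace, possibly empty. On it, $|\Phi_t\omega|\le K(1+|\omega|)\br t^D$. For each $\omega\in\sW_D$ there is an integer $0\le d\le D$, the \emph{degree} of $\omega$, with $1+|\Phi_t\omega|\asymp\br t^d$ on $\R$.
\item If $d(x)<\infty$, there are $\alpha>0$ and $\omega_x\in\sW_{d(x)}$ of degree $d(x)$, depending only on $P_2^\top x$, such that $|w(t)-\Phi_t\omega_x|\le Ke^{-\alpha t}$ for $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $(\Phi_t\omega,1)$ solves the homogeneous equation with matrix $\bigl(\begin{smallmatrix}A_{22}&b_2\\0&0\end{smallmatrix}\bigr)$. It therefore equals $\sum_\mu e^{\mu t}\pi_\mu(t)$, where $\pi_\mu$ is a polynomial with values in the generalized eigenspace of $\mu$. By uniqueness for linear equations, a nonzero $\pi_\mu$ has no real zero. As the sum of the generalized eigenspaces is direct,
$$
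1+|\Phi_t\omega|\asymp\sum_{\pi_\mu\ne0}e^{t\operatorname{Re}\mu}\br t^{\deg\pi_\mu},\qquad t\in\R.
$$
The last coordinate of $\pi_\mu$ vanishes for $\mu\ne0$, so $\pi_0\ne0$. This proves (i). Membership in $\sW_D$ means that only exponents with $\operatorname{Re}\mu=0$ and degrees at most $D$ occur. This is a linear condition on $(\omega,1)$, and (ii) follows. For (iii), delete the terms with $\operatorname{Re}\mu<0$.
\end{proof}

The first obstruction limits how fast the initial state can be forgotten.

\begin{proposition}\label{prop:slow}
Let $B\ne0$, $2\le q\le p$ and $d=d(x)<\infty$. Put $\kappa=d(p-q)/2$. There is a smooth cost satisfying {\rm(H2)} for which the turnpike property of order $\sigma$ at $x$ implies $\kappa<1$ and $\sigma\le1-\kappa$.
\end{proposition}

\begin{proof}
Take $A_0$ skew-symmetric and
$$
f(w,y,v)=\tfrac1q(1+|w|^2+|y|^2+|v|^2)^{q/2}+\tfrac1p(1+|w|^2+|v|^2)^{p/2}.
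$$
For $r\ge2$, the eigenvalues of the Hessian of $r^{-1}(1+|\xi|^2)^{r/2}$ lie between $(1+|\xi|^2)^{r/2-1}$ and $r-1$ times this number. Since $F\ge\max\{f,1\}$, (H2) holds. Keep the drift of $x$ fixed. If $y(0)=0$, the optimal pair is $(w,0,0)$. Let $(Z,\varphi)$ be the optimal extremal for a fixed initial value with $|y(0)|=1$.

Fix $t<T$, and put $\kappa'=\min\{\kappa,1\}$ and $\tau=\br t^{\kappa'}\in[1,\br t]$. Since $e^{sA_0}$ is orthogonal, the Gramian $W_\tau=\int_0^\tau e^{-sA_0}B_0B_0^\top e^{sA_0}ds$ satisfies $c\tau I\le W_\tau\le K\tau I$. For $|\xi|\le2$, the control
$$
v^\xi(t+s)=-B_0^\top e^{sA_0}W_\tau^{-1}\xi,\qquad 0\le s\le\tau,
$$
steers $y^\xi(t)=\xi$ to $0$, with $|v^\xi|\le K|\xi|/\tau$ and $|y^\xi|\le K|\xi|$. Extend both by zero and set $Z^\xi=(w,y^\xi,v^\xi)$. On $[t,t+\tau]$ we have $1+|w|\asymp\br t^d$. By \eqref{dual}, $\varphi(T)=0$, convexity, and $f(Z)\ge f(w,0,0)$,
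\begin{align*}
\varphi(t)\cdot(\xi-y(t))&=\int_t^T\nabla f(Z)\cdot(Z^\xi-Z)\,ds\le\int_t^T[f(Z^\xi)-f(w,0,0)]\,ds\\
&\le K|\xi|^2\big(\tau\br t^{d(q-2)}+\tau^{-1}\br t^{d(p-2)}\big)\le K|\xi|^2\tau^{-1}\br t^{d(p-2)}.
\end{align*}
The last step uses $\tau^2\le\br t^{d(p-q)}$.

Suppose $0<|y(t)|\le1$. Maximizing over $|\xi-y(t)|=|y(t)|$ gives $|\varphi(t)|\le K|y(t)|\tau^{-1}\br t^{d(p-2)}$. Also $f_v(Z(t))$ equals $v(t)$ times a scalar that is at least $c\br t^{d(p-2)}$. Hence $|v(t)|\le K|y(t)|/\tau$ by \eqref{adj}. Since $y\cdot A_0y=0$, we get $\frac d{dt}\log|y|\ge-K\br t^{-\kappa'}$ wherever $0<|y|\le1$. It follows that
$$
|y(t)|\ge\exp\Big(-K\int_0^t\br s^{-\kappa'}ds\Big),\qquad 0\le t\le T.
$$
Apply \eqref{TP} to the two initial states and let $T\to\infty$ with $t$ fixed. The right-hand side above is then at most $Ke^{-\lambda t^\sigma}$ for all $t\ge0$. This forces $\kappa<1$ and $\sigma\le1-\kappa$.
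\end{proof}

The second obstruction comes from the terminal layer.

\begin{proposition}\label{prop:layer}
Let $B\ne0$, $2\le q\le p$ and $1\le d(x)\le\infty$. There is a smooth cost satisfying {\rm(H2)} such that every continuous curve $Z^*$ satisfies
$$
\limsup_{T\to\infty}\frac1{|w(T)|}\max_{0\le t\le T}|\bar Z^x_T(t)-Z^*(t)|>0.
$$
For this cost, \eqref{TP} is impossible if $d(x)=\infty$, and it requires $N\ge d(x)$ otherwise.
\end{proposition}

\begin{proof}
Take $A_0$ Hurwitz, and choose $v_0$ with $\beta=B_0v_0\ne0$. Choose $T_i\to\infty$ such that $w(T_i)/|w(T_i)|$ tends to a unit vector $e$. Set
$$
f(w,y,v)=\tfrac1q\big(1+|w|^2+|y-(e\cdot w)\beta|^2+|v|^2\big)^{q/2}.
$$
Up to an invertible linear change of variables this is $q^{-1}(1+|z|^2)^{q/2}$. So (H2) holds with exponents $(q,q)$, and hence with $(p,q)$.

Write $\bar Z_T^x=(w,y_T,v_T)$, and suppose the maximum in the statement is $o(|w(T)|)$. From $\varphi(T)=0$ we get $v_T(T)=0$, so $v^*(T)=o(|w(T)|)$. By Lemma \ref{lem:drift}(i), $1+|w|$ is comparable to an increasing unbounded function. Therefore $\max_{[0,T]}|v^*|$ is $o(|w(T)|)$, and so is $\max_{[0,T]}|v_T|$. Since $A_0$ is Hurwitz, the same holds for $\max_{[0,T]}|y_T|$.

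Let $\eta(s)=\int_0^se^{rA_0}\beta\,dr$. Choose $h>0$ so small that $\beta\cdot\eta(s)>0$ on $(0,h]$ and, for all large $T=T_i$,
$$
\tfrac12|w(T)|\le e\cdot w(t)\le|w(t)|\le2|w(T)|,\qquad T-h\le t\le T.
$$
On this interval $\chi=(qf(\bar Z^x_T))^{1-2/q}\asymp|w(T)|^{q-2}$. Apply \eqref{dual} to the solution $(\eta(t-T+h),v_0)$. Both boundary terms vanish, so
$$
\int_{T-h}^T\chi\,(e\cdot w)(\beta\cdot\eta)\,dt=\int_{T-h}^T\chi\,(y_T\cdot\eta+v_T\cdot v_0)\,dt.
$$
The left side is at least $c|w(T)|^{q-1}$ and the right side is $o(|w(T)|^{q-1})$, a contradiction. The last assertion follows because \eqref{TP} bounds the maximum by $2K(1+T)^N$.
\end{proof}

The next two examples show failures that do not depend on the exact form of \eqref{TP}.

\begin{example}
Let $\dot w=1$, $\dot y=u-w$, $w(0)=y(0)=0$, and
$$
f=\tfrac12(w^2+y^2+u^2)+\tfrac14(w^2+u^2)^2.
$$
Here $d=1$, $p=4$, $q=2$, so $d(p-q)=2$. We claim that $\bar u_T(0)\to\infty$.

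Along the optimal pair, $\psi=f_u=(1+t^2+u^2)u$ satisfies $\dot\psi=y$, $\ddot\psi=u-t$ and $\dot\psi(0)=\psi(T)=0$. At a negative minimum of $\psi$ we would have $\dot\psi=0$ and $\ddot\psi<0$, so $\psi\ge0$. With $h=1+t^2$ this gives $hu\le\psi$, and
$$
\frac d{dt}(\dot\psi h-\psi\dot h)=(u-t)h-2\psi\le-th.
$$
Hence $\frac d{dt}(\psi/h)\le-(1-h^{-2})/4$. Since $\int_0^\infty h^{-2}dt<1$, integration yields $\bar u_T(0)+\bar u_T(0)^3=\psi(0)\ge(T-1)/4$.
\end{example}

\begin{example}
Let $0<a<1$, $\dot w=aw$, $\dot y=u-w$, $w(0)=1$, $y(0)=0$, and $f=\frac12(w^2+y^2+u^2)$. The optimal control solves $\ddot u=u-e^{at}$ with $\dot u(0)=u(T)=0$. Thus
$$
\bar u_T(t)=\frac{e^{at}-a\sinh t+c_T\cosh t}{1-a^2},\qquad c_T=\frac{a\sinh T-e^{aT}}{\cosh T}.
$$
Since $c_{2T}-c_T\sim2e^{(a-1)T}$, the difference $\bar u_{2T}-\bar u_T$ tends to infinity uniformly on $[(1-a/2)T,T]$. Even for small $a$, the terminal layer occupies a fixed fraction of the horizon.
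\end{example}

\section{The moving pair}\label{sec:pair}

In this section we fix an integer $D$ and assume one of the following.

\smallskip
\emph{Case I.} $D=0$ and (H1) holds. Put $\vartheta=1/2$. In exponents such as $dp$ or $d(q-2)$, which vanish in this case, read $p=q=2$.

\emph{Case II.} $D\ge1$, (H2) holds, and $D(p-q)<2$. Put $\vartheta=1/q-1/p$.

\smallskip\noindent
For an integer $0\le d\le D$, set
$$
\nu=dp,\qquad \kappa=\frac{d(p-q)}2,\qquad \rho(s,t)=\Big|\int_s^t\br r^{-\kappa}dr\Big|.
$$
In both cases $\nu\vartheta\le\kappa<1$. In particular $Dp\vartheta<1$, and we fix $\bar\nu>Dp$ with $\bar\nu\vartheta<1$. The letter $N_0$ denotes a generic exponent depending only on $p$ and $q$. An extremal on $\R$ is called \emph{tempered} if
$$
\int_{-R}^RG(Z)\,dt=O(R^{Dp+1})\qquad\text{as }R\to\infty.
$$

We divide time into cells $I_j=[t_{j-1},t_j]$. On $\R$, take $t_j=j$. On $[S,T]$, where always $S\in\mathbb Z$ and $T\ge S+1$, take $t_j=j$ for $S\le j<\lfloor T\rfloor$, and $t_{\lfloor T\rfloor}=T$. Every cell has length in $[1,2)$.

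Our first estimate says that, on average, the cost along an extremal grows no faster than $\br t^{dp}$. The bound is uniform in the horizon.

\begin{proposition}\label{prop:apriori}
Let $0\le d\le D$ and $K_0>0$. Let $(Z,\varphi)$ be an extremal on $J$ with $|w(t)|\le K_0\br t^d$. Assume either
\begin{enumerate}[\rm(a)]
\item $J=[S,T]$, $|y(S)|\le K_0$ and $\varphi(T)=0$; or
\item $J=\R$ and the extremal is tempered.
\end{enumerate}
Then, with $K$ depending only on $K_0$, $D$, the system and the cost,
\begin{align}
|Z(t)|+|\varphi(t)|&\le K\br t^{N_0d},&&t\in J,\label{point}\\
\int_s^t\br r^{-\nu-\kappa}G(Z(r))\,dr&\le K[1+\rho(s,t)],&&s\le t\text{ in }J.\label{mean}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1. Two inequalities on each cell.} In case (b), let $\zeta^\circ=(y^\circ,v^\circ)=0$. In case (a), let $\zeta^\circ$ steer $y(S)$ to $0$ on $[S,S+1]$, with $|\zeta^\circ|\le K$, and vanish afterwards. Put
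$$
g_j=\int_{I_j}G(Z)\,dt,\qquad E_j=\varphi(t_j)\cdot[y(t_j)-y^\circ(t_j)].
$$
Then $E_j=\varphi(t_j)\cdot y(t_j)$, except that $E_S=0$ in case (a). In that case also $E_{\lfloor T\rfloor}=0$.

We have $M(w(t),\zeta^\circ(t))\le K\br t^\nu$, by continuity in Case I and by Lemma \ref{lem:cost} in Case II. Integrating \eqref{key} with $z'=(w,\zeta^\circ)$ and using \eqref{dual}, we find
\begin{equation}\label{cell1}
g_j\le E_{j-1}-E_j+K_1\br j^\nu.
\end{equation}
Next use \eqref{obs}, Lemma \ref{lem:cost} and H\"older's inequality on $I_j$. In Case I they give $|y|\le Kg_j^{1/2}$ and $|\varphi|\le Kg_j$. In Case II they give $|y|\le Kg_j^{1/q}$ and $|\varphi|\le Kg_j^{1-1/p}$. In both cases,
\begin{equation}\label{cell2}
\max\{|E_{j-1}|,|E_j|\}\le K_2\,g_j^{1+\vartheta}.
\end{equation}

\emph{Step 2. A barrier.} For $h\ge1$ and $0\le\varepsilon\le1$, define
$$
R_j=4K_1(h+|j|)^\nu+\varepsilon(h+|j|)^{\bar\nu},\qquad U_j=K_2R_j^{1+\vartheta}.
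$$
With $K$ independent of $j$, $h$ and $\varepsilon$, we have $|R_j-R_{j-1}|\le KR_j/(h+|j|)$ and
$$
|U_j-U_{j-1}|\le\frac{KR_j^{1+\vartheta}}{h+|j|}\le Kh^{\bar\nu\vartheta-1}R_j.
$$
Fix $h$ so large that $R_{j-1}\ge R_j/2$ and $|U_j-U_{j-1}|\le R_j/4$ for all $j$ and $\varepsilon$. Then
\begin{equation}\label{barrier}
|U_j-U_{j-1}|+K_1\br j^\nu\le R_j/2\le\min\{R_{j-1},R_j\}.
\end{equation}
Suppose $E_{j-1}\le U_{j-1}$ and $E_j>U_j$. Then \eqref{cell2} gives $g_j>R_j$, while \eqref{cell1} and \eqref{barrier} give $g_j<R_j$. So the inequality $E_j\le U_j$ propagates forward in $j$. Similarly, $E_j\ge-U_j$ and $E_{j-1}<-U_{j-1}$ would give both $g_j>R_{j-1}$ and $g_j<R_{j-1}$. So $E_j\ge-U_j$ propagates backward.

In case (a), take $\varepsilon=0$ and start from the two ends. This gives $|E_j|\le U_j$ for all $j$.

In case (b), take $\varepsilon>0$. Temperedness provides sequences of indices tending to $+\infty$ and to $-\infty$ along which $g_j=O(\br j^{Dp})$. As $\bar\nu>Dp$, \eqref{cell2} gives $|E_j|\le U_j$ far out along both sequences. By propagation it holds for all $j$, and we let $\varepsilon\to0$.

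Since $\nu\vartheta\le\kappa$, we conclude in both cases that
\begin{equation}\label{Ebound}
|E_j|\le K\br j^{\nu+\kappa}.
\end{equation}

\emph{Step 3. Conclusion.} By \eqref{cell1} and \eqref{Ebound}, $g_j\le K\br j^{\nu+\kappa}$. Step 1 then bounds $y$ and $\varphi$ by $K\br t^{N_0d}$. The bound on $v$ follows from \eqref{vbound}, using continuity of $\nabla f$ in Case I and Lemma \ref{lem:cost} in Case II. This proves \eqref{point}.

Multiply \eqref{cell1} by $\br j^{-\nu-\kappa}$ and sum by parts. Consecutive weights differ by at most $K\br j^{-\nu-\kappa-1}$, so \eqref{Ebound} gives
$$
\sum_{j=i}^l\br j^{-\nu-\kappa}g_j\le K+K\sum_{j=i}^l\br j^{-1}+K_1\sum_{j=i}^l\br j^{-\kappa}\le K+K\sum_{j=i}^l\br j^{-\kappa}.
$$
Covering $[s,t]$ by cells proves \eqref{mean}.
\end{proof}

We now compare two extremals. The averaged bound \eqref{mean} determines the rate, while \eqref{point} only contributes polynomial prefactors.

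\begin{proposition}\label{prop:compare}
Let $0\le d\le D$. Let $(Z,\varphi)$ and $(\hat Z,\hat\varphi)$ be extremals on $[S,T]$ satisfying \eqref{point} and \eqref{mean}. Suppose that, for some $c_0,\alpha>0$ and $\gamma\ge0$,
$$
1+|\hat w(t)|\ge c_0\br t^d,\qquad |w(t)-\hat w(t)|\le\gamma e^{-\alpha|t|}.
$$
Then, for $t\in[S,T]$,
\begin{multline}\label{compare}
|Z(t)-\hat Z(t)|+|\varphi(t)-\hat\varphi(t)|\\
\le K\br t^{N_0d}\Big[\br S^{N_0d}e^{-\lambda\rho(S,t)}+\br T^{N_0d}e^{-\lambda\rho(t,T)}+\gamma e^{-\lambda\rho(0,t)}\Big].
\end{multline}
The constants $K,\lambda>0$ depend on those in the hypotheses, but not on $S$ or $T$.
\end{proposition}

\begin{proof}
\emph{Step 1. The averaged Hessian.} Write $\Delta Z=Z-\hat Z$, and similarly for the other variables. Put
$$
H(t)=\int_0^1\nabla^2f(\hat Z+\theta\Delta Z)\,d\theta,\qquad \mu(t)=1+\br t^{-\nu}[F(Z)+F(\hat Z)].
$$
Then $\nabla f(Z)-\nabla f(\hat Z)=H\Delta Z$, and
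\begin{equation}\label{Hess}
c\br t^{d(q-2)}I\le H(t)\le K\br t^{d(p-2)}\mu(t)I.
\end{equation}
In Case I this holds by (H1), because $Z$ and $\hat Z$ are bounded. In Case II, each point $z$ of the segment from $\hat Z$ to $Z$ satisfies $1+|z|\ge(1+|\hat w|)/(1+\gamma)$. By convexity it also satisfies $F(z)\le\br t^\nu\mu(t)$. So \eqref{Hess} follows from (H2). In both cases \eqref{point} also gives $|H(t)|\le K\br t^{N_0d}$.

\emph{Step 2. Two inequalities on each cell.} Define
$$
Q_j=\int_{I_j}H\Delta Z\cdot\Delta Z\,dt,\qquad \mu_j=\int_{I_j}\mu\,dt\ge1,\qquad E_j=2\Delta\varphi(t_j)\cdot\Delta y(t_j).
$$
By \eqref{dual} and the Cauchy--Schwarz inequality for $H$,
$$
-2\frac d{dt}(\Delta\varphi\cdot\Delta y)=2H\Delta Z\cdot[\Delta Z-(\Delta w,0,0)]\ge H\Delta Z\cdot\Delta Z-|H||\Delta w|^2.
$$
Since $|H|$ grows at most polynomially, integration gives
\begin{equation}\label{diff1}
Q_j\le E_{j-1}-E_j+r_j,\qquad r_j=K\gamma^2e^{-\alpha|t_j|}.
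\end{equation}
Note that $|H\Delta Z|\le|H|^{1/2}(H\Delta Z\cdot\Delta Z)^{1/2}$. Thus \eqref{obs} and \eqref{Hess} give
\begin{equation}\label{diff2}
\max_{I_j}|\Delta y|\le K\br j^{-d(q-2)/2}Q_j^{1/2},\qquad \max_{I_j}|\Delta\varphi|\le K\br j^{d(p-2)/2}\mu_j^{1/2}Q_j^{1/2}.
\end{equation}
Consequently, for some $K_3\ge1$,
\begin{equation}\label{diff3}
\max\{|E_{j-1}|,|E_j|\}\le\ell_jQ_j,\qquad \ell_j=K_3\br j^\kappa\mu_j\ge1.
\end{equation}
Inequalities \eqref{diff1} and \eqref{diff3} imply
\begin{equation}\label{recur}
(1+\ell_j^{-1})E_j^+\le E_{j-1}^++r_j,\qquad (1+\ell_j^{-1})E_{j-1}^-\le E_j^-+r_j.
\end{equation}

\emph{Step 3. The accumulated contraction.} Fix $i\le l$ and write $\rho=\rho(t_i,t_l)$. By the definition of $\rho$ and by \eqref{mean},
$$
\sum_{i<j\le l}\br j^{-\kappa}\ge c_1\rho,\qquad \sum_{i<j\le l}\br j^{-\kappa}\mu_j\le K_4(1+\rho).
$$
Use the inequality $1/\mu_j\ge2/\Lambda-\mu_j/\Lambda^2$ with $\Lambda=K_4/c_1$. It yields
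$$
\sum_{i<j\le l}\ell_j^{-1}\ge\frac{c_1}{K_3\Lambda}(\rho-1).
$$
As $\log(1+s)\ge s/2$ on $[0,1]$, there is $\lambda\in(0,\alpha/4]$ such that
\begin{equation}\label{product}
\prod_{i<j\le l}(1+\ell_j^{-1})^{-1}\le Ke^{-2\lambda\rho(t_i,t_l)}.
\end{equation}

\emph{Step 4. Pointwise bounds.} By \eqref{diff1}, $Q_j\le E_{j-1}^++E_j^-+r_j$. Iterate the first inequality of \eqref{recur} forward and the second backward, and use \eqref{product}. For $t\in I_j$ this gives
$$
Q_j\le K\Big[|E_S|e^{-2\lambda\rho(S,t)}+|E_{\lfloor T\rfloor}|e^{-2\lambda\rho(t,T)}+\sum_ir_ie^{-2\lambda\rho(t_i,t)}\Big].
$$
Since $\rho(t_i,t)\ge\rho(0,t)-|t_i|$ and $2\lambda\le\alpha/2$, the sum is at most $K\gamma^2e^{-2\lambda\rho(0,t)}$. By \eqref{point}, $|E_S|\le K\br S^{N_0d}$ and $|E_{\lfloor T\rfloor}|\le K\br T^{N_0d}$. Now \eqref{diff2} gives the bound \eqref{compare} for $\Delta y$ and $\Delta\varphi$. It holds for $\Delta w$ by hypothesis.

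Finally, the $v$-component of $H\Delta Z$ equals $-B_0^\top\Delta\varphi$, and the block $H_{vv}$ is at least $\delta I$. Therefore
$$
\delta|\Delta v|\le|B_0||\Delta\varphi|+|H|(|\Delta w|+|\Delta y|),
$$
which gives the bound for $\Delta v$.
\end{proof}

\begin{theorem}\label{thm:Gamma}
In Case I or Case II, each $\omega\in\sW_D$ admits exactly one tempered extremal $(Z^\omega,\varphi^\omega)$ with drift $\Phi_t\omega$. The map $\Gamma(\omega)=Z^\omega(0)$ is continuous on $\sW_D$, and
$$
Z^\omega(t)=\Gamma(\Phi_t\omega),\qquad t\in\R.
$$
\end{theorem}

\begin{proof}
Let $d$ be the degree of $\omega$. For $l\in\mathbb N$, solve the optimal control problem on $[-l,l]$ with drift $\Phi_t\omega$ and $y(-l)=0$. By Lemma \ref{lem:opt} and Proposition \ref{prop:apriori}(a), the solutions are extremals satisfying \eqref{point} and \eqref{mean} uniformly in $l$. A subsequence converges locally uniformly to an extremal on $\R$ with the same bounds. This extremal is tempered, because \eqref{mean} gives
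$$
\int_{-R}^RG(Z)\,dt\le K\br R^{\nu+\kappa}[1+\rho(-R,R)]=O(R^{\nu+1}).
$$

Any two tempered extremals with this drift satisfy \eqref{point} and \eqref{mean}, by Proposition \ref{prop:apriori}(b). Apply Proposition \ref{prop:compare} on $[-l,l]$ with $\gamma=0$. For fixed $t$, $\rho(t,\pm l)$ grows like $l^{1-\kappa}$, so the right side of \eqref{compare} tends to zero. This proves uniqueness. Time translation preserves temperedness, and hence $Z^\omega(t)=\Gamma(\Phi_t\omega)$.

Let $\omega_i\to\omega$ in $\sW_D$. By Lemma \ref{lem:drift}(ii), Proposition \ref{prop:apriori}(b) applies to all the $Z^{\omega_i}$ with $d=D$ and a common $K_0$. So every subsequence has a further subsequence converging locally uniformly to an extremal with drift $\Phi_t\omega$ that satisfies \eqref{mean} with $d=D$. This limit is tempered and therefore equals $Z^\omega$. Thus $\Gamma$ is continuous.
\end{proof}

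We call a function \emph{quasi-periodic} if it has the form $t\mapsto\Psi(t\beta)$, where $\beta\in\R^r$ and $\Psi$ is continuous on the torus $(\R/2\pi\mathbb Z)^r$.

\begin{proposition}\label{prop:qp}
Assume {\rm(H1)}, and let $D=0$ and $\omega\in\sW_0$. Then $Z^\omega$ is quasi-periodic. If $\omega$ is an equilibrium of $\Phi$, then $Z^\omega$ is constant. In the original variables it is then the unique minimizer of $f$ on
\begin{equation}\label{static}
\{(\xi,u):\ A\xi+Bu+b=0,\ P_2^\top\xi=\omega\}.
\end{equation}
\end{proposition}

\begin{proof}
The proof of Lemma \ref{lem:drift} shows that $\Phi_t\omega=\chi(t\beta)$, with distinct frequencies $\beta_i>0$ and
$$
\chi(\theta)=a_0+\sum_{i=1}^r(a_i\cos\theta_i+a_i'\sin\theta_i).
$$
Here $a_0$ is an equilibrium, and each oscillating term solves $\dot w=A_{22}w$. Hence $\chi$ takes values in $\sW_0$, and $Z^\omega(t)=(\Gamma\circ\chi)(t\beta)$.

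If $\omega$ is an equilibrium, then $Z^\omega\equiv\Gamma(\omega)=(\omega,y^*,v^*)$ with $A_0y^*+B_0v^*=0$. Applying \eqref{obs} to $\varphi^\omega(\cdot+\tau)-\varphi^\omega$ shows that $\varphi^\omega$ is constant. If $A_0y+B_0v=0$, then convexity and \eqref{adj} give
$$
f(\omega,y,v)-f(\omega,y^*,v^*)\ge-\varphi^\omega\cdot[A_0(y-y^*)+B_0(v-v^*)]=0.
$$
These points $(\omega,y,v)$ form the set \eqref{static}. Uniqueness follows from strict convexity.
\end{proof}

\section{The moving turnpike property}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $x\in\R^n$ with $d=d(x)<\infty$. Assume {\rm(H1)} if $d=0$. If $d\ge1$, assume {\rm(H2)} and $d(p-q)<2$. Let $\Gamma$ be given by Theorem \ref{thm:Gamma} with $D=d$, and put
$$
Z^*(t)=(X^*(t),u^*(t))=\Gamma(\Phi_t\omega_x).
$$
This curve is the same for all initial states in $x+\sC$. There are $K,\lambda>0$, depending on $x$ but not on $T$, such that the following hold for all $T>0$ and $t\in[0,T]$.
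\begin{enumerate}[\rm(i)]
\item If $d=0$, then $Z^*$ is quasi-periodic and
\begin{equation}\label{main0}
|\bar X^x_T(t)-X^*(t)|+|\bar u^x_T(t)-u^*(t)|\le K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big].
\end{equation}
\item If $d\ge1$, then, with $\sigma=1-d(p-q)/2$ and $N$ depending only on $d,p,q$,
$$
|\bar X^x_T(t)-X^*(t)|+|\bar u^x_T(t)-u^*(t)|\le K\big[e^{-\lambda t^\sigma}+(1+T)^Ne^{-\lambda(T^\sigma-t^\sigma)}\big].
$$
\end{enumerate}
The same bounds hold for the difference of the adjoint states in \eqref{adj}.
\end{theorem}

\begin{proof}
The point $\omega_x$ depends only on $P_2^\top x$, so $Z^*$ is the same throughout $x+\sC$. For $T\le1$ the estimates follow from Lemma \ref{lem:opt}. Let $T\ge1$, and put $\sigma=1-\kappa$.

By Lemmas \ref{lem:opt} and \ref{lem:drift}, Proposition \ref{prop:apriori}(a) applies to $\bar Z_T^x$ on $[0,T]$, with $K_0$ independent of $T$. Proposition \ref{prop:apriori}(b) applies to $Z^*=Z^{\omega_x}$. By Lemma \ref{lem:drift}(iii), the two drifts satisfy the hypotheses of Proposition \ref{prop:compare} with $\hat Z=Z^*$. Taking $S=0$, we find that the differences of the states, controls and adjoint states are at most
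$$
K\br t^{N_0d}e^{-\lambda\rho(0,t)}+K\br T^{2N_0d}e^{-\lambda\rho(t,T)}.
$$
For $0\le s\le t$ we have $\rho(s,t)=(\br t^\sigma-\br s^\sigma)/\sigma\ge t^\sigma-s^\sigma-1$. Halving $\lambda$ absorbs the factor $\br t^{N_0d}$ in the first term. This proves the estimates with $N=2N_0d$. For $d=0$ we have $N=0$ and $\sigma=1$, and $Z^*$ is quasi-periodic by Proposition \ref{prop:qp}.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $B\ne0$, $2\le q\le p$ and $x\in\R^n$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item For every cost satisfying {\rm(H2)} with these exponents, the turnpike property of some order holds at $x$.
\item $d(x)<\infty$ and $d(x)(p-q)<2$.
\end{enumerate}
When they hold, the largest order valid for all these costs is $1-d(x)(p-q)/2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main}, applied to each $x'\in x+\sC$, shows that (b) implies (a) with the stated order. Conversely, (a) implies $d(x)<\infty$ by Proposition \ref{prop:layer}. Proposition \ref{prop:slow} then gives $d(x)(p-q)<2$ and the upper bound on the order.
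\end{proof}

\begin{corollary}\label{cor:steady}
Assume {\rm(H1)}.
\begin{enumerate}[\rm(i)]
\item If $d(x)=0$, then $|V_T(x)-\int_0^Tf(Z^*(t))\,dt|\le K$ for all $T>0$. Hence $V_T(x)/T$ converges to the mean value of the quasi-periodic function $f(Z^*)$.
\item Estimate \eqref{main0} holds with a constant pair $(x^*,u^*)$ if and only if the drift of $x$ converges to a limit $\omega$. The pair is then the minimizer of $f$ on \eqref{static}.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), both pairs stay in a ball independent of $T$, on which $f$ is Lipschitz. It suffices to integrate \eqref{main0}. In (ii), a limit $\omega$ of the drift is an equilibrium and equals $\omega_x$, so Theorem \ref{thm:main} and Proposition \ref{prop:qp} apply. Conversely, \eqref{main0} at $t=T/2$ with a constant pair gives $w(T/2)\to P_2^\top x^*$.
\end{proof}

\begin{remark}
Convergence of the drift is equivalent to condition (A1) of \cite{SY} together with feasibility of $x$ in their sense. Thus Corollary \ref{cor:steady} contains \cite[Theorems 5.4, 5.6 and 5.7]{SY}. The last of these assumes their condition (A3): $f_{xu}f_{uu}^{-1}$ is bounded, uniformly in $u$, on bounded sets of states. It is stated there that strong convexity alone does not suffice in general for the control estimate. Theorem \ref{thm:main}(i) shows that it does.

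Condition (A3) is a real restriction. The cost
$$
f(x,u_1,u_2)=x^2+u_1^2+u_2^2+\sqrt{1+(xu_1+u_2)^2}
$$
has $\nabla^2f\ge I$, but $f_{xu}f_{uu}^{-1}=(0,u_1/3)$ at $x=u_2=0$.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. The problem and the use of the Kalman decomposition are those of Sun and Yuan \cite{SY}, whose proof builds on Lou and Wang \cite{LW}. Monotonicity of $\Delta\varphi\cdot\Delta y$ is a classical tool for convex problems; see Rockafellar \cite{Rock}. Inequality \eqref{key} is the standard interior estimate for monotone operators \cite{Brezis}. Lemma \ref{lem:normal} uses the regulator equations of \cite{Francis}, and $\Gamma$ is an optimal-control analogue of the invariant graphs in \cite{IB}. A decay length given by the square root of the condition number appears in \cite{Lin}, for uniformly conditioned discrete problems. The distance $\rho$ is modelled on Agmon's \cite{Agmon}, and the barrier argument is in the spirit of the nonlinear Saint-Venant estimates of \cite{LS}.

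What we add is the horizon-independent bound of Proposition \ref{prop:apriori}, its use to control the condition number on average in Proposition \ref{prop:compare}, and the matching lower bounds for every system with $B\neq0$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{DSS} R. Dorfman, P. A. Samuelson and R. M. Solow, \emph{Linear Programming and Economic Analysis}, McGraw-Hill, 1958.

\bibitem{FFOSW} T. Faulwasser, K. Fla{\ss}kamp, S. Ober-Bl\"obaum, M. Schaller and K. Worthmann, Manifold turnpikes, trims and symmetries, arXiv:2104.03039.

\bibitem{Francis} B. A. Francis, The linear multivariable regulator problem, \emph{SIAM J. Control Optim.} 15 (1977), 486--505.

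\bibitem{GL} M. Gugat and M. Lazar, Turnpike properties for partially uncontrollable systems, \emph{Automatica} 149 (2023).

\bibitem{IB} A. Isidori and C. I. Byrnes, Output regulation of nonlinear systems, \emph{IEEE Trans. Automat. Control} 35 (1990), 131--140.

\bibitem{LS} O. A. Ladyzhenskaya and V. A. Solonnikov, Determination of the solutions of boundary value problems for stationary Stokes and Navier--Stokes equations having an unbounded Dirichlet integral, \emph{J. Soviet Math.} 21 (1983), 728--761.

\bibitem{Lin} Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu and A. Wierman, Perturbation-based regret analysis of predictive control in linear time varying systems, arXiv:2106.10497.

\bibitem{LW} H. Lou and W. Wang, Turnpike properties of optimal relaxed control problems, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019), article 74.

\bibitem{Marcellini} P. Marcellini, Regularity of minimizers of integrals of the calculus of variations with non standard growth conditions, \emph{Arch. Rational Mech. Anal.} 105 (1989), 267--284.

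\bibitem{PZ} A. Porretta and E. Zuazua, Long time versus steady state optimal control, \emph{SIAM J. Control Optim.} 51 (2013), 4242--4273.

\bibitem{Rock} R. T. Rockafellar, Saddle points of Hamiltonian systems in convex problems of Lagrange, \emph{J. Optim. Theory Appl.} 12 (1973), 367--390.

\bibitem{SY} J. Sun and L. Yuan, Partial exponential turnpike phenomenon in linear--convex optimal control, arXiv:2602.07476.

\bibitem{Trelat} E. Tr\'elat, Linear turnpike theorem, arXiv:2010.13605.

\bibitem{TZeZ} E. Tr\'elat, X. Zeng and C. Zhang, The exponential turnpike property for periodic linear quadratic optimal control problems in infinite dimension, arXiv:2402.02841.

\bibitem{TZZ} E. Tr\'elat, C. Zhang and E. Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, \emph{SIAM J. Control Optim.} 56 (2018), 1222--1252.

\bibitem{TZ} E. Tr\'elat and E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, \emph{J. Differential Equations} 258 (2015), 81--114.

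\bibitem{TZsurvey} E. Tr\'elat and E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.

\bibitem{Yang} H. Yang, Exponential turnpike in optimal boundary control of multi-dimensional first-order hyperbolic systems, arXiv:2609.14601.

\bibitem{ZT} A. Zuyev and E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.

\end{thebibliography}

\end{document}
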